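# Budget-Constrained Bandits with Independent Arms Are Hard to Approximate, Even with Unit Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether optimal learning in a budget-constrained bandit can be approximated efficiently. Each arm produces i.i.d. cost-reward pairs from an unknown distribution, and these distributions have independent, explicitly listed priors. For random costs, we prove that the optimal expected reward and the minimum Bayes regret are NP-hard to approximate within some constant factor. Our main result concerns unit costs, that is, the classical finite-horizon Bayesian bandit. There, both quantities are NP-hard to approximate within $1\pm(\log^*N)^{-c}$, where $N$ is the input length. Under standard assumptions, the running time of any approximation scheme must therefore involve a tower of exponentials of height $(1/\varepsilon)^{\Omega(1)}$. The proof makes independent arms carry out an interactive equality test, whose rounds are kept in order only by the declining value of information.

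## 1 Introduction

In a budget-constrained bandit, a controller pays a random cost for each pull and collects rewards until its budget runs out. Cayci et al. (2020) gave efficient algorithms for this model under general cost and reward distributions, with regret of optimal order as the budget grows. Such guarantees take effect once the budget suffices to sample every arm many times. In advertising, screening and content selection, the number of arms is often comparable to the budget, and one wants to learn as well as possible with the budget at hand.

Given priors on the arms, this is a well-defined optimization problem, which goes back to Bradt et al. (1956). For a geometrically distributed horizon, it is solved exactly by the index rule of Gittins (1979). For a fixed horizon, dynamic programming takes exponential time, and the best published polynomial-time guarantee for general priors is a fraction $1/2-\varepsilon$ of the optimal reward (Guha and Munagala, 2013). Since the arms are independent and do not change while idle, one may hope to get arbitrarily close to the optimum at a reasonable computational cost. We show that this hope fails.

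### 1.1 Main Contributions

1. **Random costs:** In the Bayesian version of the model of Cayci et al. (2020), there is no polynomial-time approximation scheme unless P = NP (Theorem 1).

2. **Unit costs:** The classical finite-horizon Bayesian bandit is NP-hard to approximate within $1\pm(\log^*N)^{-c}$ (Theorem 2). Under standard assumptions, this excludes every scheme whose dependence on $1/\varepsilon$ is exponential, doubly exponential or any fixed tower, even in the exponent of $N$ (Corollary 1).

3. **Regret of efficient policies:** Both results also hold for the minimum Bayes regret. They apply to any policy that makes its decisions in polynomial time (Corollary 2).

The gap in Theorem 2 tends to zero, although extremely slowly. We do not prove a constant gap for unit costs.

### 1.2 Related Work

Berry and Fristedt (1985) survey the classical Bayesian theory. Constant-factor approximations for finite horizons were obtained by Farias and Madan (2011) and Guha and Munagala (2013). Gupta et al. (2011) and Ma (2018) treat general Markov chains and random durations. Approximation schemes are known for related problems in which an item cannot be resumed, such as stochastic knapsack with a slightly enlarged capacity (Bhalgat et al., 2011; Li and Yuan, 2013; Fu et al., 2018).

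Published hardness results concern other models. They include restless arms (Papadimitriou and Tsitsiklis, 1999), pure exploration with costs (Madani et al., 2004), variants of stochastic knapsack (Dean et al., 2008), switching costs (see Guha and Munagala, 2013), and arms coupled through a function class (Brukhim et al., 2025). We know of no published hardness of approximation for cumulative reward with independent Bayesian arms.

We borrow threshold secret sharing from Shamir (1979). Shortening an equality test by iterated polynomial hashing comes from interactive authentication (Gemmell and Naor, 1993; Naor et al., 2006). Vertex covers also arise as first-round query sets in Bampis et al. (2021).

## 2 System Setup

There are $K$ arms with independent hidden parameters $\theta_1,\dots,\theta_K$. Given $\theta_k$, the pulls of arm $k$ yield i.i.d. cost-reward pairs. Costs are nonnegative integers with positive mean, and rewards lie in $[0,1]$. The controller observes only the pairs produced by its own pulls. As in Cayci et al. (2020), play ends when the total cost exceeds $B$, and the last reward is kept.

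Let $\mathtt{REW}_\pi(B)$ be the total reward of a non-anticipating policy $\pi$. Define

$$\mathtt{OPT}=\sup_\pi\mathbb E[\mathtt{REW}_\pi(B)],\qquad \mathtt{ORA}=\mathbb E\Big[\sup_\pi\mathbb E[\mathtt{REW}_\pi(B)\mid\theta]\Big].$$

The Bayes regret of $\pi$ is $\mathtt{ORA}-\mathbb E[\mathtt{REW}_\pi(B)]$. This is the regret of Cayci et al. averaged over the prior. Its minimum is $Reg^*=\mathtt{ORA}-\mathtt{OPT}$.

An instance lists every prior and every conditional distribution, all with finite support and rational entries. The budget is written in unary, and $N$ is the input length. With *unit costs*, there are exactly $T=B+1$ pulls. Rescaling rewards does not affect approximation ratios, so our constructions use any convenient nonnegative range.

We write $\log^*N$ for the number of applications of $\log_2$ that bring $N$ down to at most 1, and $\mathrm{tow}(x)$ for a tower of $\lfloor x\rfloor$ twos.

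## 3 Preliminaries: A Search Problem

Let $G$ be a 3-regular graph with $n$ vertices and edges numbered $1,\dots,M$, where $M=3n/2$. Let $\mathrm{vc}$ be the size of its smallest vertex cover. We use the following known result.

**Fact 1** (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006). *There is $c_0>0$ such that, given $G$ and an integer $k$, it is NP-hard to distinguish $\mathrm{vc}\le k$ from $\mathrm{vc}\ge k+c_0M$.*

Throughout, $C$ is a large fixed integer and $n$ is large in terms of $C$. Constants in $O(\cdot)$ error terms do not depend on $C$. Put

$$p=1/\lceil\sqrt{CM}\rceil,\qquad \lambda=Mp^2\in[1/(2C),\,1/C].$$

Each vertex receives an independent hidden *label*. The label equals each of its three edges with probability $p$, and is $\bot$ otherwise. A vertex labelled $e$ has *role* 1 if it is the smaller endpoint of $e$, and role 2 otherwise. An edge $e$ is *matched* if both endpoints are labelled $e$.

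A *search* inspects labels adaptively, possibly using side information that does not depend on uninspected labels. Let $A$ be the inspected set. Let $\mathcal M$ be the event that some matched edge has an endpoint in $A$.

**Proposition 1 (Value of Search).**

1. *Every search satisfies $\mathbb P(\mathcal M)\le p^2(M-\mathrm{vc}+\mathbb E|A|)$.*
2. *Some search has $\mathbb E|A|\le \mathrm{vc}+3pn$ and inspects both endpoints of a matched edge with probability at least $\lambda-\lambda^2/2$.*

*Proof.* See Appendix A. ∎

Thus, if a matched edge is worth 1 and an inspection costs $p^2$, the best search is worth $\lambda(1-\mathrm{vc}/M+O(1/C))$. We will build bandits in which a matched edge has a known worth, and then apply the next lemma.

**Lemma 1.** *Suppose that from $G$ we can compute, in polynomial time, an instance and rationals $\alpha,\alpha'$ and $\Delta>0$ with*

$$\mathtt{OPT}=\alpha-\Delta\,\mathrm{vc}/M+O(\Delta/C),\qquad \mathtt{ORA}=\alpha'+O(\Delta/C).$$

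*If $\varepsilon\,\mathtt{ORA}\le\Delta/C$, then approximating $\mathtt{OPT}$ or $Reg^*$ within $1\pm\varepsilon$ is NP-hard.*

*Proof.* Both quantities lie in $[0,\mathtt{ORA}]$. Either approximation therefore determines $\mathrm{vc}/M$ up to $O(1/C)$, which is less than $c_0/2$ for large $C$. ∎

## 4 Hardness for Random Costs

Let $\Lambda=C^2$, $\eta=\Lambda^{-2}$, $H=M+5$ and $B=27H$. Every pull is *costly* with probability $\rho$, and has cost zero otherwise. The number $\rho$ is of order $1/n$ and is fixed in Appendix B.

An *active* arm has a role, a size $z\in(H,2H)$, and an independent hidden value $\mu$ with the following law.

| Role | $\mathbb P(\mu=\Lambda)$ | $\mathbb P(\mu=-\Lambda)$ | Otherwise |
|---|---|---|---|
| 1 | $4/\Lambda$ | $12/\Lambda$ | $\mu=8$ |
| 2 | $2/\Lambda$ | $0$ | $\mu=3$ |

A costly pull of an active arm pays $\Lambda+\mu$ and costs $9H+sz$. The sign $s$ is drawn afresh at each pull. It equals $+1$ or $-1$ with probability $\eta$ each, and 0 otherwise. The instance has two kinds of arms.

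- **Vertex arms.** There is one per vertex. If its label is $e$, it is active with the role of the vertex and size $H+2+e$. Its zero-cost pulls pay $e/n^3$, which reveals the label. If its label is $\bot$, it pays nothing and a costly pull costs $B+1$.
- **Spare arms.** There are $n$ active arms of each of four types: role 1 with size $H+2$ or $2H-2$, and role 2 with size $H+1$ or $2H-1$. Their zero-cost pulls pay nothing.

The priors make it best to try a role-1 arm, then a role-2 arm, and then return to the first. If the first sign is zero and the next two are opposite, a fourth costly pull is guaranteed only when the two sizes are equal. This requires a matched edge.

**Theorem 1 (Random Costs).** *There is $\varepsilon_0>0$ such that approximating $\mathtt{OPT}$ within $1\pm\varepsilon_0$ is NP-hard. The same holds for $Reg^*$.*

*Proof.* See Appendix B. ∎

## 5 Hardness for Unit Costs

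With unit costs, the budget no longer compares two sizes exactly. We will instead compare short strings through the expected maximum of three posterior means. Edge names must first be shortened by repeated hashing, and the hashing steps must take place in the right order. We begin with a model in which such an order can be enforced.

### 5.1 Layered Bandits

**Definition 1 (Layered Bandit).** Fix a horizon $T$ and a prime field $\mathbb F$. Each arm has hidden *layers* $\xi_1,\dots,\xi_m$ with a known finite joint law, independently of the other arms. The first $h\ge1$ layers are *fast* and the rest are *slow*. The arm has rates $1\ge\rho_1\ge\dots\ge\rho_h\ge\rho>0$. All these parameters may depend on the arm.

The pull at time $t$ draws a uniform $U_t\in[0,1]$ and a uniform nonzero point of $\mathbb F$.

- It reveals every fast layer $j$ with $U_t\le\rho_j$.
- If $U_t\le\rho$, it is called a *tick*. A tick reveals the next slow layer, unless its point occurred at an earlier tick of the same arm.

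The revealed layers form a prefix, whose length is the *depth* of the arm. A pull made at depth $j$ and time $t$ earns

$$r_j+w_j(T-t),\qquad 0\le r_0\le\dots\le r_m,\quad w_0\ge\dots\ge w_m=0.$$

At depth $m$ it also earns $\xi_m$, a number with $|\xi_m|\le r_m$ and mean zero given the earlier layers. The controller may idle for reward 0. The optimal value is denoted by $\mathtt{LAY}$.

We take $|\mathbb F|$ larger than $100m$ and larger than three times the number of values of any slow layer. A pull of an arm with a hidden slow layer then reveals one with probability between $0.99\rho$ and $\rho$.

**Proposition 2 (Bayesian Realization).** *Let $H\ge1$ bound $m$, $r_m$, $Tw_0$ and $w_0/\rho$ for all arms. Let $\Lambda\ge5H^2$ be an integer and $\beta=1/(\Lambda^3T)$. There is a unit-cost Bayesian bandit with horizon $T$ such that*

$$\mathtt{OPT}=\beta\big(\Lambda T+\mathtt{LAY}+O(H^3T/\Lambda)\big).$$

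*Given $\theta$, every mean reward is at most $\beta(2\Lambda+1/\Lambda)$. The arm realizing a given layered arm has mean at least $2\beta\Lambda$ with probability at least $(w_0-w_1)/\Lambda$.*

*The instance, and the Markov chain of posteriors of each arm, can be written down in time polynomial in $T$, $\Lambda$, $\max|\mathbb F|^{m^2}$ and the size of the layered bandit.*

*Proof.* The term $w_j(T-t)$ is realized as the value of possibly discovering an excellent arm. The slow layers are hidden in i.i.d. observations by secret sharing. See Appendix C. ∎

### 5.2 Comparing Strings

Set

$$L=\log^*n,\qquad D=2L+4,\qquad Q=C^2L.$$

Let $\kappa=2^{-g}$ be the largest power of $1/2$ with $\kappa\le1/(C^2DLQ)$. We may assume $g\ge8$.

**Hashing.** Write edge numbers with $b_1=\lceil\log_2(M+1)\rceil$ bits. For $j=1,\dots,L$, let $q_j=2^{\lceil\log_2b_j\rceil+g}$. View a $b_j$-bit string $x$ as a polynomial of degree less than $b_j$ over $GF(q_j)$. Its hash under a *seed* $\omega\in GF(q_j)$ is $(\omega,x(\omega))$, a string of $b_{j+1}=2\log_2q_j$ bits. Two distinct strings have the same hash under at most a fraction $\kappa$ of the seeds.

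Since $b_{j+1}\le\max\{4\log_2b_j+4,\,4g\}$, we have $b_{j+1}/8\le\max\{\log_2(b_j/8),\,g/2\}$. Hence $b_{L+1}\le4g$, and the set $\Sigma=\{0,1\}^{b_{L+1}}$ of *final strings* satisfies $\kappa^{-2}\le|\Sigma|\le\kappa^{-4}$.

**Bonuses.** Put

$$J=64|\Sigma|^2,\qquad \delta=\frac1{C^2J^4},\qquad \Gamma=\frac{\delta}{100},\qquad \gamma=\frac{8\Gamma}{J(J+1)^3}.$$

Split $\{1,\dots,J\}$ into consecutive groups of 64, indexed by $\Sigma^2$. Write the position within a group in binary as $z_1\dots z_6$. Let $\chi_1=(-1)^{z_1+z_2+z_3}$ and $\chi_2=(-1)^{z_4+z_5+z_6}$.

A function $\phi:\{1,\dots,J\}\to\{0,\pm1\}$ defines a *bonus* $Y\in\{0,\Gamma/J,\dots,\Gamma\}$ through

$$\mathbb P(Y<\Gamma i/J)=\frac{i+\phi(i)/2}{J+1},\qquad i=1,\dots,J.$$

The right side is nondecreasing and lies in $(0,1)$. We use the following functions, each zero outside the stated groups.

- Role 1 with final string $x$: $\phi=\chi_1$ on the groups $(x,\cdot)$.
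- Role 2 with final string $x$: $\phi=\chi_2$ on the groups $(\cdot,x)$.
- Helper with final strings $(y^1,y^2)$: $\phi=-\chi_1\chi_2$ on the group $(y^1,y^2)$.
- Neutral: $\phi=0$.

**Lemma 2.** *Every bonus has mean $\Gamma/2$. Take three independent bonuses, where each of the first two has a role or is neutral, and the third is a helper or is neutral. Call the triple accepting if the first two have different roles and their final strings, ordered by role, are those of the helper. Then*

$$\mathbb E\max\{Y,Y',Y''\}\le y_0+\gamma\,\mathbb I\{\text{accepting}\},$$

*where $y_0$ is the value for three neutral bonuses. Equality holds unless the first two have the same role.*

*Proof.* Within a group, $i$ is an affine function of the six bits. Each of $\chi_1,\chi_2,\chi_1\chi_2$ involves at least three bits, so it sums to zero against $1$, $i$ and $i^2$. This gives the mean. The expected maximum is

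$$\frac\Gamma J\sum_{i=1}^J\Big(1-\frac{(i+\phi/2)(i+\phi'/2)(i+\phi''/2)}{(J+1)^3}\Big).$$

On expanding, the terms linear in $\phi,\phi',\phi''$ vanish, as do $\sum i\phi\phi''$ and $\sum i\phi'\phi''$. The sum $\sum i\phi\phi'$ is nonnegative for equal roles and zero otherwise. Finally, $\sum\phi\phi'\phi''$ is $-64$ for an accepting triple and zero otherwise. ∎

### 5.3 The Instance

Let $S=20/\kappa$, $W=100n$, $T=2DW$ and $u_t=(T-t)/W$. For integers $0\le i\le2D$, define

$$\ell_i(t)=2D^2+iu_t-i^2/2,\qquad f(t)=\max_i\ell_i(t).$$

Then $\ell_i(t)=f(t)$ when $|u_t-i|\le1/2$. Comparing with the neighbouring line gives

$$f(t)-\ell_i(t)\ge|u_t-i|-1/2.\tag{1}$$

We assign *stages* $k\in\{1,\dots,D\}$ to depths. A pull in stage $k$ earns $\ell_{2(D-k)}(t)$. It loses nothing against $f$ in *window* $k$, the set of times with $|u_t-2(D-k)|\le1/2$. The windows are disjoint and occur in increasing order. Window $D$ has $W/2+1$ steps and the others have $W+1$.

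Let $P_j=\prod_{i=j}^Lq_i^2$. A *block* is a run of $S$ slow layers, all constant except possibly the last. All seeds below are independent and uniform.

- **Vertex arms.** There is one per vertex, with $\rho_1=1$ and $\rho=2.2S/W$.
  - The only fast layer is the label, which gives the role and the string $x_1$.
  - There follow $L+2$ blocks. For $1\le j\le L$, block $j+1$ ends with a level-$j$ seed, which hashes $x_j$ to $x_{j+1}$. The last block ends with the bonus for the role and $x_{L+1}$. The bonus is neutral if the label is $\bot$.
  - An unfinished arm with $j$ complete blocks is in stage $2j+1$.
  - The reward at depth 0 is reduced by the price $\psi=\gamma Wp^2/2$.

- **Helper arms.** There are $CP_1$ per edge $e$, with $\rho_j=QP_j/W$ and $\rho=1.2S/W$.
  - A helper starts with two strings $y_1^1=y_1^2=e$.
  - Fast layer $j\le L$ is a pair of level-$j$ seeds, one for each string. They hash $(y_j^1,y_j^2)$ to $(y_{j+1}^1,y_{j+1}^2)$.
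  - One block follows, ending with the helper bonus for the final strings.
  - Depth $j-1$ is stage $2j$ for $j\le L$. Later unfinished depths are stage $2L+2$.

- **Spare arms.** Two extra vertex arms always have label $\bot$ and carry no price. One extra helper has a single constant fast layer with $\rho_1=1$, has a neutral bonus, and is in stage $2L+2$ until finished.

- **Fillers.** For each $i$ there are $T^2$ arms with the single layer $\xi_1=0$ and $\rho_1=\rho=1$. They earn $\ell_i(t)$ at depth 0 and $\ell_0(t)$ afterwards.

A finished vertex or helper arm is in stage $D$ and earns $\ell_0(t)+Y$, where $Y$ is its bonus. This fits Definition 1 with $r_m=2D^2+\Gamma/2$ and $\xi_m=Y-\Gamma/2$. The rates are correctly ordered because $QP_1=n^{o(1)}$ and $P_L\ge\kappa^{-2}\ge1.2S$.

Only two vertex arms can pass through window 1, so the controller must commit to them before it sees their seeds. Helpers are numerous, so it can select those whose seeds agree with the vertex seeds. However, it must pay for a helper's level-$j$ layer before the level-$j$ vertex seeds are revealed. This prevents it from selecting hash collisions.

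**Proposition 3 (Value of the Instance).** *With $\Phi=\sum_{t=1}^Tf(t)$,*

$$\mathtt{LAY}=\Phi+\frac W2\Big(y_0+\gamma p^2(M-\mathrm{vc})\Big)+O\Big(\frac{\gamma W}{C^2}\Big).$$

*Proof.* See Appendix D. ∎

### 5.4 Main Result

**Theorem 2 (Unit Costs).** *There is a constant $c$ such that, for finite-horizon Bayesian bandits with independent arms, approximating $\mathtt{OPT}$ within $1\pm(\log^*N)^{-c}$ is NP-hard. The same holds for $Reg^*$. Both statements remain true if the input also lists each arm's Markov chain of posteriors.*

*Proof.* The quantities $1/\kappa$, $J$, $1/\gamma$ and the number of layers are polynomial in $L$. We can thus apply Proposition 2 with $H$ and $\Lambda=\lceil C^2DH^3/\gamma\rceil$ polynomial in $L$. We can take $|\mathbb F|$ polynomial in $\log n$, so $|\mathbb F|^{m^2}=n^{o(1)}$ and the reduction runs in polynomial time.

By Proposition 3, $\mathtt{OPT}$ has the form required in Lemma 1 with $\Delta=\beta\gamma\lambda W/2$.

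Each of the $T^2$ fillers with $i=1$ has mean at least $2\beta\Lambda$ with probability at least $1/(W\Lambda)$. One of them does so except with probability $e^{-T/\Lambda}$. Hence $\mathtt{ORA}=2\beta\Lambda T+O(\beta T/\Lambda)$, and this error is $O(\Delta/C)$.

Lemma 1 now applies to every $\varepsilon\le\gamma\lambda/(12CD\Lambda)$. This bound is at least $L^{-c}$ for a constant $c$, and $L\le\log^*N$. ∎

**Corollary 1 (Approximation Schemes).** *Let $F(\varepsilon)=\mathrm{tow}(\varepsilon^{-1/(2c)})$. For unit costs, no scheme approximates $\mathtt{OPT}$ or $Reg^*$ within $1\pm\varepsilon$*

1. *in time $F(\varepsilon)N^{O(1)}$, unless $\mathrm P=\mathrm{NP}$;*
2. *in time $N^{O(F(\varepsilon))}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$.*

*Proof.* For $\varepsilon=(\log^*N)^{-c}$ and large $N$, we have $F(\varepsilon)=\mathrm{tow}(\sqrt{\log^*N})\le\log\log N$. ∎

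**Corollary 2 (Efficient Policies).** *Let $\varepsilon=\varepsilon_0$ for random costs, or $\varepsilon=(\log^*N)^{-c}$ for unit costs. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized policy using polynomial time per pull has expected reward at least $(1-\varepsilon)\mathtt{OPT}$ on all instances. Nor does one have Bayes regret at most $(1+\varepsilon)Reg^*$ on all instances.*

*Proof.* On our instances, the value of such a policy is within $\Delta/C$ of $\mathtt{OPT}$. Here $1/\Delta$ is polynomially bounded, and a run has polynomial length apart from an exponentially decaying tail. Polynomially many simulations therefore estimate the value within $\Delta/C$ with high probability. We conclude as in Lemma 1. ∎

**Remark 1.**

- Explicit posterior chains are the input format of Guha and Munagala (2013). In this format, the same arms with a geometric horizon are solved exactly in polynomial time by Gittins indices. The difficulty therefore comes from the fixed horizon, and not from inference.
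- In Theorem 2, every mean reward is $O(\mathtt{OPT}/T)$. After increasing $c$, the hardness persists if the policy is allowed $(1+(\log^*N)^{-c})T$ pulls.

## 6 Conclusions

We showed that independence of the arms does not make optimal learning under a budget easy to approximate. Random costs give a constant hardness gap. Unit costs give a gap that is inverse polynomial in $\log^*N$, which rules out approximation schemes with elementary dependence on the accuracy. Whether a non-elementary scheme exists for unit costs remains open. Our constants are small and our priors are specially constructed, so the results do not address particular families such as Beta priors.

## A Proof of Proposition 1

1. Call an edge *touched* if it has an endpoint in $A$. Whether $e$ is touched is decided before either of its labels is seen. Thus $\mathbb P(e\text{ is touched and matched})=p^2\,\mathbb P(e\text{ is touched})$. Adding one endpoint of each untouched edge to $A$ gives a vertex cover, so at most $M-\mathrm{vc}+|A|$ edges are touched. A union bound gives the claim.

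2. Inspect a minimum vertex cover. For each label $e$ found, inspect the other endpoint of $e$. This adds at most $3pn$ inspections in expectation and finds every matched edge. Two given edges are both matched with probability at most $p^4$. By the Bonferroni inequality, a matched edge exists with probability at least $\lambda-\lambda^2/2$. ∎

## B Proof of Theorem 1

We use the notation of Section 4 and call the costly pulls *slots*. A slot on an active arm costs between $7H$ and $11H$. If only active arms are used, there are therefore three slots, and a fourth exactly when

$$s_1z_1+s_2z_2+s_3z_3\le0.\tag{2}$$

There is never a fifth. Because sizes lie in $(H,2H)$, the left side of (2) has the sign of $s_1+s_2+s_3$ whenever this sum is nonzero. We call $s_1+s_2+s_3=0$ a *tie*, and say that it *fails* if (2) is false.

Define the *coarse game* to consist of slots only, with unlimited fresh arms of both roles and with no tie failing. Its value $V^*$ is a rational constant. Put

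$$\gamma=\eta^2\Lambda,\qquad V_0=V^*-\gamma,\qquad \rho=\gamma p^2/V_0.$$

The expected number of pulls is at most $4/\rho$. Zero-cost pulls therefore contribute $o(1)$ reward, which we ignore.

### B.1 The Coarse Game

The *main line* is the following sequence: a fresh role-1 arm shows $\mu=8$ and $s_1=0$; a fresh role-2 arm shows $\mu=3$; the first arm is then used in the remaining slots.

**Claim 1.** *At each history on the main line, the stated choice has an optimal action value at least $1/2$ larger than any other choice.*

*Proof.* The number of slots does not depend on the choices, so we may subtract $\Lambda$ from every reward. On the main line, the number $u$ of remaining slots is known except with probability $O(\eta)$. This uncertainty changes values by $O(\eta\Lambda)=O(1/\Lambda)$.

An arm with $\mu=\Lambda$ is kept once found. Hence, up to $O(1/\Lambda)$, a fresh role-1 arm is worth $4u-4$ plus the value of continuing after it shows 8. A fresh role-2 arm is worth $2u+3$ plus the value of continuing after it shows 3. When an arm with $\mu=8$ is known, backward induction gives the following values.

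| $u$ | Known 8 | Fresh role 1 | Fresh role 2 |
|---|---|---|---|
| 1 | **8** | 0 | 5 |
| 2 | **16** | 12 | 15 |
| 3 | 24 | 24 | **25** |

Using a known 3 is worse by 5 than using a known 8. When only a 3 is known, the optimal values for $u=1,2,3$ are $5,12,24$. At the start, role 1 is thus worth $12+25=37$ and role 2 is worth $11+24=35$. All margins are at least $1-O(1/\Lambda)$. ∎

### B.2 The Worth of a Matched Edge

**Claim 2.** *Condition on all labels and on the history up to the first slot, excluding its sign and value. If that slot is on an active arm, the expected reward is at most $V^*$. If this arm is not an endpoint of a matched edge, it is at most $V_0+O(\gamma/\Lambda)$.*

*Proof.* Reveal all labels to the controller, so that it has no use for inactive arms. Copy its policy in the coarse game, and use the first arm in the extra slot whenever a tie fails. The shortfall from $V^*$ equals the expected sum of action-value losses plus the expected reward of this extra slot. This proves the first statement.

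For the second, each departure from the main line loses at least $1/2\ge\eta\Lambda$. Without a departure, the first slot shows $\mu=8$ and $s_1=0$ with probability $1-O(1/\Lambda)$. The second arm has role 2, so $z_2\ne z_1$. With probability $(1-2/\Lambda)\eta$, it shows $\mu=3$ and $s_2=\operatorname{sign}(z_2-z_1)$.

Returning to the first arm then makes a tie fail with probability $\eta$, an expected loss of at least $\eta\Lambda$. In all cases, the shortfall is at least $(1-O(1/\Lambda))\eta^2\Lambda$. ∎

**Claim 3.** *Before the first slot, a controller that knows a matched edge can earn $V^*-O(\gamma/\Lambda)$. Any controller can earn $V_0-O(\gamma/\Lambda)$.*

*Proof.* Follow an optimal coarse policy that keeps an arm with $\mu=\Lambda$. Start with the role-1 endpoint of the edge, or with a role-1 spare if no edge is known.

If $s_1=+1$, use the larger spares as fresh arms. If $s_1=-1$, use the smaller ones. In a tie, the left side of (2) then equals $s_1(z_1-z_i)\le0$ for some $i\in\{2,3\}$, so no tie fails.

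If $s_1=0$, use the other endpoint, when available, as the first fresh role-2 arm. A tie can fail only if $s_2=-s_3\ne0$ and $z_2\ne z_3$. With a matched edge, this requires the first arm to have $\mu=-\Lambda$. The loss is then at most $(12/\Lambda)(2\eta^2)(2\Lambda)=O(\gamma/\Lambda)$. Without one, the main line adds a loss of at most $\eta^2(\Lambda+8)=\gamma+O(\gamma/\Lambda)$. ∎

### B.3 Completing the Proof

Fix a policy. Let $A$ be the set of vertices pulled up to and including the first slot. The first pull of a vertex arm is both costly and on an inactive arm with probability $\rho(1-3p)$. So play ends at the first slot, with no reward, with probability at least $\rho(1-3p)\mathbb E|A|$.

By Claim 2, Proposition 1 and $p^3n=o(1)$, the expected reward is at most

$$V_0-\gamma p^2(1-3p)\mathbb E|A|+\gamma\mathbb P(\mathcal M)+O(\gamma/\Lambda)\le V_0+\gamma p^2(M-\mathrm{vc})+O(\gamma/\Lambda).$$

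Conversely, run the search of Proposition 1 with one pull per inspection, and then apply Claim 3. The search meets a costly pull with probability at most $\rho\,\mathbb E|A|$. This policy earns at least

$$V_0+\gamma(\lambda-\lambda^2/2)-\rho V^*\mathbb E|A|-O(\gamma/\Lambda)\ge V_0+\gamma p^2(M-\mathrm{vc})-O(\gamma/C^2).$$

Finally, some spare has $\mu=\Lambda$ with probability $1-o(1)$. Repeating it earns the largest possible reward in each slot, and no tie fails. Thus

$$\mathtt{ORA}=2\Lambda\big(3+\mathbb P(s_1+s_2+s_3\le0)\big)+o(1).$$

Lemma 1 applies with $\Delta=\gamma\lambda$ and a constant $\varepsilon_0$. ∎

## C Proof of Proposition 2

### C.1 Replacing Time-Dependent Rewards by Hidden Values

We first give each layer a weight $a_j\in[0,2H]$. For a fast layer, set $a_j=(w_{j-1}-w_j)/\rho_j$. For a slow layer, let $a_j$ be $w_{j-1}$ divided by the probability that a pull at depth $j-1$ reveals it. A pull at depth $j$ then reveals expected total weight exactly $w_j$. For $j<h$, this is the identity $\sum_{i=j+1}^h(w_{i-1}-w_i)+w_h=w_j$.

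Next define

$$d_j=\frac{r_j-r_{j-1}+a_j(1-r_j/\Lambda)}{1+r_j/\Lambda}\in[0,\,r_j-r_{j-1}+a_j].$$

Then $\sum_j(a_j+d_j)\le5H^2\le\Lambda$, and

$$r_{j-1}=a_j-d_j+\Big(1-\frac{a_j+d_j}\Lambda\Big)r_j.\tag{3}$$

Attach to layer $j$ an independent *mark*, revealed together with it. The mark is a *win* with probability $a_j/\Lambda$, a *loss* with probability $d_j/\Lambda$, and *blank* otherwise. The arm's value $\mu$ is $\Lambda$ if its first non-blank mark is a win, and $-\Lambda$ if it is a loss. If all marks are blank, $\mu=r_m+\xi_m$.

By (3), an arm at depth $j<m$ that has shown only blanks has posterior mean value $r_j$. In the *marked game*, each pull earns $\mu$, but this reward is not observed. Idling becomes a dummy arm with $\mu=0$. Let $\mathtt{MARK}$ be the optimal value.

**Claim 4.** $\mathtt{LAY}-O(H^3T/\Lambda)\le\mathtt{MARK}\le\mathtt{LAY}$.

*Proof.* Write the layered reward at time $t$ as $r(t)+w(t)(T-t)$, where $r(t)\in[0,2H]$ includes $\xi_m$ at full depth.

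*Upper bound.* Run a marked policy in the layered bandit, drawing the marks privately. Let $\tau$ be the first time a win is revealed. Pulls at times $t\le\tau$ have conditional mean value at most $r(t)$, and later pulls at most $\Lambda$. Also $\mathbb P(\tau=t)\le\mathbb E[w(t)]/\Lambda$. Hence the marked value is at most $\mathbb E\sum_t[r(t)+w(t)(T-t)]$.

*Lower bound.* Follow a layered policy in the marked game. Once an arm is known to have $\mu=-\Lambda$, simulate its further pulls privately from their conditional law, and pull the dummy instead. Once an arm is known to have $\mu=\Lambda$, say at time $\tau$, keep it until the end. The simulated layered run, continued to time $T$, has the correct law and is independent of the marks.

Let $V_t$ be the total weight that this run reveals before time $t$, so $\mathbb EV_t\le H$. Given the run, consider the event that a win was revealed before $t$ or that the current arm has a non-blank mark. Its probability is at most $e_t=(5H^2+V_t)/\Lambda$. Thus the pulls up to $\tau$ earn at least $\mathbb E\sum_tr(t)(1-e_t)$.

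For each layer $j$ revealed at time $t$, consider the event that its mark is a win, the earlier marks of its arm are blank, and no win was revealed before $t$. These events are disjoint and imply $\tau=t$. Given the run, each has probability at least $(a_j/\Lambda)(1-e_t)$. Therefore $\mathbb P(\tau=t)\ge\mathbb E[w(t)(1-e_t)]/\Lambda$, and the pulls after $\tau$ earn at least $\mathbb E\sum_tw(t)(T-t)(1-e_t)$.

The total loss is at most $3H\sum_t\mathbb Ee_t=O(H^3T/\Lambda)$. ∎

### C.2 Making the Observations I.I.D.

Encode the $i$-th slow layer and its mark as an element of $\mathbb F$. Let $g_i$ be a uniformly random polynomial of degree at most $i-1$ with this element as its constant term. The arm's parameter $\theta$ consists of its layers, marks and polynomials.

A pull draws $U$ and a point $a$ as in Definition 1. Its *signal* lists the fast layers $j$ with $U\le\rho_j$, together with their marks. If $U\le\rho$, it also lists $a,g_1(a),\dots,g_{m-h}(a)$. The signals are i.i.d. given $\theta$.

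Values at $i$ distinct nonzero points determine $g_1,\dots,g_i$. For $i'>i$, the values of $g_{i'}$ at these points are uniform and independent of all layers and marks. So the signals give exactly the information of the marked game, together with noise that the controller could generate itself.

The actual reward is the sum of two terms. The first is an independent Bernoulli variable with mean $\beta(\Lambda+\mu)$. The second is a number in $[0,\beta/\Lambda)$ that encodes the signal. The second terms contribute at most $\beta T/\Lambda$ in total.

Under any policy, some Bernoulli variable equals 1 with probability at most $2\beta\Lambda T$. Replacing the policy by the one that treats all of them as 0 therefore changes $\mathbb E\sum_t\mu_{I_t}$, where $I_t$ is the pulled arm, by at most $4\beta\Lambda^2T^2=4T/\Lambda$. Hence

$$\mathtt{OPT}=\beta\big(\Lambda T+\mathtt{MARK}+O(T/\Lambda)\big),$$

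and Claim 4 gives the stated formula. The statements about means follow from $\mu\le\Lambda$ and $\mathbb P(\mu=\Lambda)\ge a_1/\Lambda\ge(w_0-w_1)/\Lambda$.

Marks and polynomials multiply the support of a prior by at most $3^m|\mathbb F|^{m^2}$. A posterior is determined by the revealed layers and marks, the polynomial values at no more than $m$ points, the number of pulls and the number of Bernoulli successes. This gives the size bound. ∎

## D Proof of Proposition 3

We have $\gamma\ge\Gamma/J^4$, $1/\kappa\le J\le64\kappa^{-8}$ and $S=20/\kappa$. For large $C$, it follows that

$$\delta\Gamma\le\gamma/C^2,\qquad D\Gamma e^{-\Omega(S)}\le\gamma/C^2,\qquad \gamma LQ\le\delta,\qquad DLQ\kappa\le1/C^2.\tag{4}$$

### D.1 Lower Bound

The following policy makes stage-$k$ pulls only in window $k$. At all other times it pulls a fresh filler that earns $f(t)$.

1. In window 1, run the search of Proposition 1, which takes at most $n=W/100$ pulls. Select the endpoints of a matched edge $e$ if one is found, and the two spare vertex arms otherwise. Complete their first blocks.
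2. In window $2j$, for $j\le L$, consider the helpers of $e$ whose seeds at levels below $j$ agree, role by role, with those of the selected arms. Pull each until its layer $j$ is known. If time runs out, abandon the helpers.
3. In window $2j+1$, for $1\le j\le L+1$, complete the next block of both selected arms.
4. In window $2L+2$, finish a helper of $e$ whose seeds agree at all levels. If none is available, finish the spare helper.
5. In window $D$, pull the arm with the largest of the three bonuses.

If a block is not completed in time, the policy uses fillers from then on.

An odd window leaves at least $0.99W$ pulls for $2S$ slow layers, and $0.99^2\cdot2.2>2$. Window $2L+2$ has $W$ pulls for $S$ slow layers, and $0.99\cdot1.2>1$. By Chernoff bounds, all blocks are completed except with probability $De^{-\Omega(S)}$.

Suppose that a matched edge is found. At level $j$, step 2 considers $CP_j$ helpers in expectation, and each needs at most $1/\rho_j$ pulls in expectation. By Markov's inequality, time runs out with probability at most $C/Q$. Over all levels this sums to $1/C$. The probability that no helper agrees at all levels is $(1-1/P_1)^{CP_1}\le e^{-C}$. So the triple is accepting with conditional probability $1-O(1/C)$.

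The triple is chosen before any bonus is seen, and its two vertex arms never have the same role. By Lemma 2,

$$\mathtt{LAY}\ge\Phi-\psi(\mathrm{vc}+3pn)+\frac W2\Big(y_0+\gamma\lambda\big(1-O(1/C)\big)\Big)-WD\Gamma e^{-\Omega(S)}.$$

Now (4), $\psi=\gamma Wp^2/2$ and $p^3n=o(1)$ give the lower bound.

### D.2 Upper Bound

Fix any policy. Define *wide window* $k$ by $|u_t-2(D-k)|\le1/2+2\delta$. The wide windows are disjoint and have at most $1.01W$ steps each. A stage-$k$ pull of a vertex or helper arm, including a spare, is *stray* if it lies outside wide window $k$.

Let $Z$ be the number of stray pulls and $A$ the set of vertices whose arms are pulled. Let $Y_{\max}$ be the largest revealed bonus, or 0 if there is none.

By (1), a stray pull earns at most $f(t)-2\delta+\Gamma\le f(t)-\delta$. Only non-stray pulls of stage $D$ can earn more than $f(t)$, and there are at most $W/2+3\delta W$ of them. So the value of the policy is at most

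$$\Phi-\psi\,\mathbb E|A|-\delta\,\mathbb EZ+\frac W2\mathbb EY_{\max}+3\delta\Gamma W.\tag{5}$$

It remains to bound $\mathbb EY_{\max}$.

**Step 1: Stopping the run.** Stop as soon as one of the following counts reaches its limit.

| Count | Limit |
|---|---|
| Stray pulls | $W/100$ |
| Ticks on stray pulls | $0.05S$ |
| Ticks on non-stray pulls of stage 1 | $2.3S$ |
| Ticks on non-stray pulls of stage $2L+2$ | $1.3S$ |

Up to the stopping time, the three tick counts are dominated by binomial variables with means $0.022S$, $2.222S$ and $1.212S$. By Markov's inequality and Chernoff bounds,

$$\mathbb P(\text{a limit is reached})\le100\,\mathbb EZ/W+e^{-\Omega(S)}.\tag{6}$$

Stopping changes $Y_{\max}$ only on this event, and by at most $\Gamma$. Steps 2 and 3 refer to the stopped run.

**Step 2: Three finalists.** A vertex arm becomes a *finalist* on receiving $0.9S$ ticks from non-stray pulls of stage 1. A helper becomes one on receiving $0.9S$ ticks from non-stray pulls of stage $2L+2$. The limits allow at most two vertex finalists and one helper finalist. The vertex finalists are determined by time $t_1$, the end of wide window 1.

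There are at most $0.05S$ stray ticks, and a helper receives at most one tick before it enters stage $2L+2$. This has three consequences.

- **(a)** Only finalists can complete a block, so only they can reveal a bonus.
- **(b)** When a helper becomes a finalist, it has had at most $0.95S+1<S$ ticks. Its bonus is still hidden.
- **(c)** No vertex seed of level $j$ is revealed before wide window $2j+1$. No vertex bonus is revealed before wide window $2L+3$.

Replace missing finalists by imaginary arms with independent neutral bonuses. By (b) and (c), the triple is determined before any bonus is revealed. Given the history at that time and all labels and seeds, its three bonuses are independent with their prescribed laws. By (a) and Lemma 2, the stopped run satisfies

$$\mathbb EY_{\max}\le y_0+\gamma\,\mathbb P(\text{the finalists are accepting}).\tag{7}$$

**Step 3: False acceptance.** We show that

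$$\mathbb P(\text{accepting})\le\mathbb P(\mathcal M)+LQ\,(2D\kappa+\mathbb EZ/W).\tag{8}$$

Suppose that the finalists are accepting and $\mathcal M$ does not occur. Write $x_j^1,x_j^2$ for the strings of the vertex finalists, ordered by role. Then $x_1^1\ne x_1^2$, whereas the helper finalist has $y_1^1=y_1^2$. The pairs $(x_j^1,x_j^2)$ and $(y_j^1,y_j^2)$ thus differ at $j=1$ and agree at $j=L+1$.

Let $j$ be the last index at which they differ. A hash contains its seed, so the following hold.

- **(i)** The helper's seeds at levels $j,\dots,L$ equal those of the vertex finalists.
- **(ii)** The pairs $(x_j^1,x_j^2)$ and $(y_j^1,y_j^2)$ differ, but have equal hashes under the level-$j$ vertex seeds.

The helper finalist has had a tick, so its layer $j$ was revealed at some time $t$. Let $E_{j,t}$ be the event that the vertex finalists have roles 1 and 2, that the pull at time $t$ reveals layer $j$ of a non-spare helper for the first time, and that this helper satisfies (i) and (ii). We claim

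$$\mathbb P(E_{j,t})\le\frac{\rho_j}{P_j}\big(\kappa+\mathbb P(\text{pull }t\text{ is stray})\big).\tag{9}$$

*Case $t\le t_1$.* Any helper pull at time $t$ is stray, and it reveals layer $j$ with probability at most $\rho_j$. By (c), all vertex seeds are hidden at time $t_1$. Given the history at $t_1$ and all helper seeds, (i) therefore has probability $1/P_j$.

*Case $t>t_1$.* Condition on the history before $t$ and on the choice of a helper of depth less than $j$. The vertex finalists are already determined. The variable $U_t$ and this helper's seeds at levels $j,\dots,L$ are independent of the history and of all other seeds. Event (ii) does not involve them. So revealing layer $j$ and satisfying (i) has probability $\rho_j/P_j$, independently of (ii).

If the pull is not stray, it lies in a wide window of index at most $2j$. By (c), the level-$j$ vertex seeds are then hidden. They are uniform given the history and all seeds of lower levels, so (ii) has probability at most $\kappa$. For a stray pull, we bound this probability by 1. This proves (9).

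Summing (9) over $j$ and $t$, with $\rho_j/P_j=Q/W$ and $T=2DW$, gives (8).

**Step 4: Conclusion.** Insert (6), (7) and (8) into (5). The coefficient of $\mathbb EZ$ is

$$-\delta+50\Gamma+\gamma LQ/2\le0.$$

By (4), the remaining error terms are $O(\gamma W/C^2)$. The value is therefore at most

$$\Phi+\frac W2\Big(y_0+\gamma\big(\mathbb P(\mathcal M)-p^2\mathbb E|A|\big)\Big)+O\Big(\frac{\gamma W}{C^2}\Big).$$

Nothing observed depends on a vertex's label before its arm is pulled, so the policy is a search in the sense of Section 3. Proposition 1 bounds $\mathbb P(\mathcal M)-p^2\mathbb E|A|$ by $p^2(M-\mathrm{vc})$, which completes the proof. ∎
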